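\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P_2}
\newcommand{\cH}{\mathcal H}
\newcommand{\bH}{\breve{\mathcal H}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\dd}{\mathsf d}

\title{A short proof of the global well-posedness of HJB and master equations for displacement convex potential mean field games of controls}
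\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Liao and Mou on global classical solutions to the HJB equation of generalized mean field control. As in their work, the data have bounded derivatives of orders one to six, are displacement convex in the position, and are displacement concave in the momentum. Neither condition is strict, and the constant diffusion matrices may be degenerate. We estimate the derivatives of the $N$-particle solution directly. Two commutators applied to a Riccati equation give the off-diagonal decay of the Hessian, and one counting inequality gives the higher orders. Averages against product measures then converge to the classical solution. No local in time theory on the Wasserstein space and no continuation argument are needed. We also obtain the decoupling field of the Pontryagin system. For potential games whose Hamiltonian and terminal cost have bounded continuous derivatives up to order $m\in\{2,3\}$, we obtain a unique classical solution of the master equation, of class $\cC^m$.
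\end{abstract}

\section{Introduction}
\subsection{Context and motivation}
Fix $T>0$ and constant $d\times d$ matrices $\sigma,\sigma_0$, and put $\Sigma=\sigma\sigma^\top$, $\Sigma_0=\sigma_0\sigma_0^\top$. For $x\in(\R^d)^N$ write $\mu_x=\frac1N\sum_i\delta_{x_i}$ and $D_i=D_{x_i}$. Given $\cH:\cP(\R^{2d})\to\R$ and $U:\cP(\R^d)\to\R$, our starting point is the $N$-particle HJB equation
\begin{equation}\label{HJBN}
\partial_tV_N+A_NV_N+\cH\Big(\frac1N\sum_{i=1}^N\delta_{(x_i,ND_iV_N)}\Big)=0,\qquad V_N(T,x)=U(\mu_x),
\end{equation}
where $A_Nv=\frac12\sum_i\tr(\Sigma D_iD_iv)+\frac12\sum_{i,j}\tr(\Sigma_0D_iD_jv)$. Its formal limit as $N\to\infty$ is
\begin{equation}\label{HJB}
\partial_tV+\cA V+\cH\big((Id,\partial_\mu V(t,\mu,\cdot))\sharp\mu\big)=0,\qquad V(T,\mu)=U(\mu),
\end{equation}
where
\[
\cA F(\mu)=\frac12\int\tr\big((\Sigma+\Sigma_0)D_y\partial_\mu F(\mu,y)\big)\mu(dy)+\frac12\iint\tr\big(\Sigma_0\partial^2_\mu F(\mu,y,y')\big)\mu(dy)\mu(dy').
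\]
Since $\cH$ may depend nonlinearly on the joint law of position and momentum, \eqref{HJB} covers control problems whose cost involves the law of the control.

Write $\partial_\rho\cH=(\cH_x,\cH_p)$ for the Wasserstein gradient of $\cH$, and for $\rho\in\cP(\R^{2d})$ let $\breve\rho$ be the image of $\rho$ under $(x,p)\mapsto(x,\cH_p(\rho,x,p))$. The associated potential mean field game of controls, with Hamiltonian $\bH$ and terminal cost $G$, has the master equation
\begin{equation}\label{ME}
\left\{\begin{aligned}
&\partial_t\cV+\cB\cV+\bH(\breve\rho,x,D_x\cV)+\int\partial_\mu\cV(t,x,\mu,y)\cdot D_p\bH\big(\breve\rho,y,D_x\cV(t,y,\mu)\big)\mu(dy)=0,\\
&\rho=(Id,D_x\cV(t,\cdot,\mu))\sharp\mu,\qquad\cV(T,x,\mu)=G(x,\mu),
\end{aligned}\right.
\end{equation}
where
\[
\cB\varphi(x,\mu)=\cA[\varphi(x,\cdot)](\mu)+\frac12\tr\big((\Sigma+\Sigma_0)D_x^2\varphi\big)+\int\tr\big(\Sigma_0D_x\partial_\mu\varphi(x,\mu,y)\big)\mu(dy).
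\]

Global classical solutions of master equations are known under Lasry--Lions monotonicity \cite{CDLL,CD,CCD} and under displacement monotonicity or convexity \cite{BGY,GM,GMMZ}. For games of controls see \cite{JM,LLMS}. Liao and Mou \cite{LM} proved that \eqref{HJB} is globally well-posed for smooth data with bounded derivatives, when $U$ is displacement convex and $\cH$ is displacement convex--concave, and they deduced the well-posedness of \eqref{ME}. The purpose of this note is to give a simpler proof.

\subsection{Our approach and related literature}
The proof in \cite{LM} starts from a smooth local in time decoupling field of a mean field FBSDE, for which it refers to the methods of \cite{CD,CCD}. It then bounds $D^2V_N$ and transfers the bound to $V$. A linearized FBSDE and a backward stochastic Riccati equation make the bound pointwise, and linear master equations control the higher derivatives. The local solution is then continued, and the case $\sigma=0$ is reached by a further limit.

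We replace these steps by one finite dimensional estimate,
\begin{equation}\label{decay}
|D_{i_1}\cdots D_{i_k}V_N|\le C_kN^{-\#\{i_1,\dots,i_k\}},
\end{equation}
where $\#$ counts distinct indices. There are three ingredients.
\begin{enumerate}
\item The matrix $ND^2V_N$ solves a Riccati equation, and convexity bounds its operator norm. Taking the commutator with the projection onto one particle is a derivation. Applying two such derivations to the Riccati equation gives linear inequalities, and hence \eqref{decay} for $k=2$.
\item Tensors which decay as in \eqref{decay} are stable under contraction. So all orders $k\ge3$ follow from one induction.
\item Estimate \eqref{decay} bounds the Wasserstein derivatives of the polynomial $\mu\mapsto\int V_N\,d\mu^{\otimes N}$ uniformly in $N$. This polynomial almost solves \eqref{HJB}, and its limit is the solution.
\end{enumerate}

Several ideas come from earlier work. The operator norm bound is the Riccati argument of \cite[Lemma 5.4]{LM}. The comparison of $V$ with $V_N$ is that of \cite[Proposition 3.1]{LM}, in the spirit of \cite{CDLL}. Both are short, and we prove them again. Particle estimates were used to obtain regularity in \cite{GM}. Passing to the limit from decay estimates is the ``bottom-up'' method developed for Nash systems in \cite{CR,CJR,JM}, where off-diagonal terms are also estimated in successive norms. The closest of these works is that of Jackson and M\'esz\'aros \cite{JM}, who solve master equations for games of controls by estimating derivatives up to order three. They treat non-potential games, which we do not. They assume nondegenerate individual noise and a uniformly convex Lagrangian, so their theorem does not contain that of \cite{LM}.

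Averaging against $\mu^{\otimes N}$ appears in \cite{CDJS,CGKPR} and \cite[Section 7]{LM}, and is combined with variance bounds in \cite{JL}. Commutators are a classical way to measure off-diagonal decay; see \cite{GK}. Our uniqueness proof for the FBSDE is that of the four step scheme \cite{MPY}. For \eqref{ME} we reduce to a linear equation, as in \cite{LM}, and solve it by a Feynman--Kac formula, as in \cite{BLPR}. What we add is the short derivation of \eqref{decay} without strict convexity or ellipticity, and the observation that it makes the local theory unnecessary.

Section \ref{s2} states the results, and Section \ref{s3} proves \eqref{decay}. Sections \ref{s4} and \ref{s5} treat \eqref{HJB} and \eqref{ME} respectively.

\section{Notations, assumptions and main results}\label{s2}
We equip $\cP(\R^n)$ with the distance $\mathcal W_2$ and denote by $\partial_\mu$ the Wasserstein (Lions) derivative \cite{CD}. Let $F(\mu,z)$ depend on a measure and possibly on a Euclidean variable. Its derivatives of order $k$ are the functions $D^\alpha\partial_\mu^jF(\mu,z,y_1,\dots,y_j)$ with $|\alpha|+j=k$, where $D^\alpha$ acts on $(z,y_1,\dots,y_j)$. Let $\|F\|_k$ be the sum of the sup norms of the derivatives of orders $1,\dots,k$, with $\|F\|_0=0$. We write $F\in\cC^k_b$ if $F$ and these derivatives are jointly continuous and $\|F\|_k<\infty$. The function $F$ itself may be unbounded.

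For $F\in\cC^1_b$ and square integrable $\xi,\eta$,
\begin{equation}\label{FTC}
F(\Law(\xi+\eta),z)-F(\Law(\xi),z)=\int_0^1\E\big[\partial_\mu F(\Law(\xi+\theta\eta),z,\xi+\theta\eta)\cdot\eta\big]d\theta .
\end{equation}
In particular $F$ is $\mathcal W_1$-Lipschitz. Conversely, a bounded jointly continuous function that satisfies \eqref{FTC} in place of $\partial_\mu F$ is the derivative of $F$. It is unique, because measures of full support are dense. Differentiating \eqref{FTC} in $z$ shows that $\partial_\mu$ and $D_z$ commute on $\cC_b^2$. Differentiating along $\xi+\theta\eta$ gives, for $F\in\cC^1_b$,
\begin{equation}\label{intrule}
\partial_\mu\Big[\int F(\mu,z)\mu(dz)\Big](y)=D_zF(\mu,y)+\int\partial_\mu F(\mu,z,y)\mu(dz).
\end{equation}
A function that also depends on $t\in[0,T]$ is in $\cC^{1,2}_b$ if it is jointly continuous, together with its time derivative and its derivatives of orders one and two, and the latter are bounded. A \emph{classical solution} of \eqref{HJB} or \eqref{ME} is a solution in $\cC^{1,2}_b$.

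For a vector field $\phi$ put
\[
\Hess F(\mu)[\phi]=\iint\phi(y)^\top\partial_\mu^2F(\mu,y,y')\phi(y')\mu(dy)\mu(dy')+\int\phi(y)^\top D_y\partial_\mu F(\mu,y)\phi(y)\mu(dy).
\]
\begin{assumption}\label{A}
$U\in\cC^6_b$ and $\cH\in\cC^6_b$. For all $\mu\in\cP(\R^d)$, $\rho\in\cP(\R^{2d})$, $\phi\in C_c^\infty(\R^d;\R^d)$ and $\psi\in C_c^\infty(\R^{2d};\R^d)$,
\[
\Hess U(\mu)[\phi]\ge0,\qquad\Hess\cH(\rho)[(\psi,0)]\ge0,\qquad\Hess\cH(\rho)[(0,\psi)]\le0 .
\]
\end{assumption}
This is \cite[Assumption 2.1]{LM} without the Lipschitz continuity of the sixth derivatives. Throughout, $C_k$ denotes a constant that depends only on $d$, $T$, $\|U\|_k$ and $\|\cH\|_k$, and may change from line to line. In particular it does not depend on $N$, $\sigma$ or $\sigma_0$. The matrices $\sigma,\sigma_0$ are arbitrary and may vanish.

\begin{theorem}\label{thmN}
Under Assumption \ref{A}, equation \eqref{HJBN} has a unique solution $V_N$ of polynomial growth that is continuous for $t\le T$ and $C^{1,2}$ for $t<T$. It is $C^5$ in $x$, it satisfies \eqref{decay} for $1\le k\le5$, and
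\[
0\le D^2V_N\le\frac CN\,I_{dN},
\]
where $C$ depends only on $d$, $T$ and the sup norms of the second order derivatives of $U$ and $\cH$.
\end{theorem}

Let $W,W^0$ be independent $d$-dimensional Brownian motions and $B=\sigma W+\sigma_0W^0$. Let $\xi\in L^2$ be independent of them. We use the filtration generated by $\xi,W,W^0$. We write $(\mathcal F^0_s)$ for the filtration of $W^0$ and $\Law^0$ for the conditional law given $W^0$. The Pontryagin system on $[t,T]$ is
\begin{equation}\label{FBSDE}
\left\{\begin{aligned}
dX_s&=\cH_p(\rho_s,X_s,Y_s)ds+dB_s,&X_t&=\xi,\\
dY_s&=-\cH_x(\rho_s,X_s,Y_s)ds+dM_s,\quad&Y_T&=\partial_\mu U(\mu_T,X_T),
\end{aligned}\right.
\end{equation}
where $\rho_s=\Law^0(X_s,Y_s)$, $\mu_s=\Law^0(X_s)$, the pair $(X,Y)$ is continuous and adapted, and $M$ is a martingale with $M_t=0$. The processes $Y$ and $M$ are necessarily bounded, so $dM=Z\,dW+Z^0dW^0$ with square integrable $Z,Z^0$.

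The main theorem contains \cite[Theorems 2.4 and 2.9]{LM}.

\begin{theorem}\label{main}
Under Assumption \ref{A} the following hold.
\begin{enumerate}
\item[(i)] Equation \eqref{HJB} has a unique classical solution $V$. Moreover $V(t,\cdot)\in\cC^5_b$, $\partial_tV(t,\cdot)\in\cC^3_b$, and $\|V(t,\cdot)\|_k\le C_k$ for $k\le5$.
\item[(ii)] We have $|V(t,\mu_x)-V_N(t,x)|\le C_2|\Sigma|/N$ and $|V|\le\sup|U|+T\sup|\cH|$. If $V'$ is the solution with $\Sigma'$ in place of $\Sigma$, then $|V-V'|\le C_2|\Sigma-\Sigma'|$.
\item[(iii)] For every $t$ and $\xi$, system \eqref{FBSDE} has a unique solution. It satisfies $Y_s=\partial_\mu V(s,\mu_s,X_s)$ and
\begin{equation}\label{value}
V(s,\mu_s)=\E\Big[U(\mu_T)+\int_s^T\big(\cH(\rho_r)-Y_r\cdot\cH_p(\rho_r,X_r,Y_r)\big)dr\,\Big|\,\mathcal F^0_s\Big].
\end{equation}
\end{enumerate}
\end{theorem}

For the master equation we add the potential structure.

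\begin{assumption}\label{B}
For some $m\in\{2,3\}$, both $G$ and $\bH$ are in $\cC^m_b$. For all $x,p,\mu,\rho$,
\[
D_x\bH(\breve\rho,x,p)=\cH_x(\rho,x,p),\qquad D_p\bH(\breve\rho,x,p)=\cH_p(\rho,x,p),\qquad D_xG(x,\mu)=\partial_\mu U(\mu,x).
\]
\end{assumption}

\begin{theorem}\label{thmME}
Under Assumptions \ref{A} and \ref{B}, equation \eqref{ME} has a unique classical solution $\cV$. It satisfies $D_x\cV(t,x,\mu)=\partial_\mu V(t,\mu,x)$ and $\cV(t,\cdot)\in\cC^m_b$. The quantity $\|\cV(t,\cdot)\|_m$ is bounded in terms of $d$, $T$, $\|U\|_{m+1}$, $\|\cH\|_{m+1}$, $\|G\|_m$ and $\|\bH\|_m$.
\end{theorem}

\begin{remark}
Our statements differ from those printed in \cite{LM} in three places.

(a) We restore the factor $\Sigma+\Sigma_0$ in \cite[(1.4)]{LM} and read $D_p$ for $D_x$ in \cite[(2.4)]{LM}, as the proofs there do.

(b) Theorem \ref{thmME} corresponds to \cite[Theorem 2.8]{LM} when $m=3$ and to \cite[Theorem 2.10]{LM} when $m=2$. Those statements impose no regularity on $G(0,\cdot)$, ask for only two Lipschitz derivatives of $\bH$, and omit $G,\bH$ from the constants. Our regularity hypothesis cannot be dropped. Take $d=1$, $U=0$, $\cH=0$ and $\sigma_0=0$, and let $G=g(\bar\mu)$ and $\bH=\ell(\bar\mu)$ be functions of the mean position $\bar\mu$. Then $\cV=g(\bar\mu)+(T-t)\ell(\bar\mu)$, which is no smoother than $g$ and $\ell$. The derivatives of $D_x\cV$ are bounded in terms of $U$ and $\cH$ alone, by Theorem \ref{main}.

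(c) The list of norms for the constant in \cite[Theorem 2.3]{LM} omits $|D_x\cH_p|_\infty$. The proof there uses this norm, and it is needed. Take $d=N=1$, $U=\int\phi\,d\mu$ and $\cH=\int\big(c(|(x,p)|)xp+\phi(x)-\phi(p)\big)d\rho$. Here $c$ is smooth with compact support, equals $\kappa>0$ near $0$, and has $r|c'(r)|+r^2|c''(r)|$ small. The function $\phi$ is smooth and even, and $\phi''\in[0,1]$ has compact support and equals $1$ on the support of $c$. Without noise, $P=D^2V_1(t,0)$ solves $-\dot P=1+2\kappa P-P^2$ with $P(T)=1$. So $P(0)\to\infty$ as $\kappa\to\infty$, while the other second order norms stay bounded.
\end{remark}

\section{A priori estimates on the $N$-particle system}\label{s3}
\subsection{A weighted norm and a regularized equation}
For $I=(i_1,\dots,i_k)\in\{1,\dots,N\}^k$, let $\#I$ be the number of distinct entries and let $D_I=D_{i_1}\cdots D_{i_k}$. Consider arrays $S=(S_I)$ whose entries are tensors with one Euclidean slot for each index, such as $D^kv=(D_Iv)$. Set
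\[
\|S\|_*=\max_IN^{\#I}|S_I|,\qquad(S*S')_{IJ}=N\sum_{a=1}^NS_{Ia}\cdot S'_{aJ},
\]
where the dot contracts the two slots belonging to $a$. The norm does not change when the positions of the indices are permuted.

\begin{lemma}\label{count}
If $S*S'$ has $k$ indices, then $\|S*S'\|_*\le(k+1)\|S\|_*\|S'\|_*$.
\end{lemma}
\begin{proof}
The tuples $Ia$ and $aJ$ share the entry $a$, so $\#(Ia)+\#(aJ)\ge\#(IJa)+1$. Hence
\[
|(S*S')_{IJ}|\le\|S\|_*\|S'\|_*\sum_aN^{-\#(IJa)}.
\]
At most $k$ terms of this sum equal $N^{-\#(IJ)}$, and the others equal $N^{-\#(IJ)-1}$.
\end{proof}

Fix $\varepsilon\in(0,1]$. Let $g(x)$ and $h(z)$, where $z_i=(x_i,p_i)$, be the convolutions of $U(\mu_x)$ and $\cH(\mu_z)$ with smooth radial probability densities supported in the ball of radius $\varepsilon$. They are symmetric in the particles, and their derivatives of every positive order are bounded. They differ from $U(\mu_x)$ and $\cH(\mu_z)$ by at most $C_1\varepsilon$.

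\begin{lemma}\label{data}
The function $g$ is convex, and $h$ is convex in $x$ and concave in $p$. For $1\le k\le6$ we have $\|D^kg\|_*+\|D^kh\|_*\le C_k$, where $D_ih=D_{z_i}h$. This bound involves only the derivatives of $U$ and $\cH$ of order exactly $k$.
\end{lemma}
\begin{proof}
Convolution preserves these properties, so we check them for $z\mapsto F(\mu_z)$ with $F=U,\cH$. The second derivative of this function in the direction $(\phi(z_i))_i$ is $\Hess F(\mu_z)[\phi]$. When the $z_i$ are distinct, every direction has this form. This gives the required signs on a dense set, and hence everywhere.

When $D_i$ is applied, it either differentiates in the measure, producing a factor $N^{-1}$ and a new argument $z_i$, or differentiates an existing argument $z_i$. So $D_I[F(\mu_z)]$ is a sum of at most $k!$ terms $N^{-j}D^\alpha\partial^j_\mu F(\mu_z,z_{a_1},\dots,z_{a_j})$ with $|\alpha|+j=k$. Every entry of $I$ occurs among $a_1,\dots,a_j$, so $j\ge\#I$.
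\end{proof}

With $A=A_N+\varepsilon\Delta$, consider
\begin{equation}\label{reg}
\partial_tv+Av+h(x,NDv)=0,\qquad v(T,\cdot)=g.
\end{equation}

\begin{lemma}\label{exist}
Equation \eqref{reg} has a smooth symmetric solution whose spatial derivatives of every positive order are bounded.
\end{lemma}
\begin{proof}
Constants in this proof may depend on $N$ and $\varepsilon$. Let $v^0=g$ and
\[
v^{n+1}(t)=e^{(T-t)A}g+\int_t^Te^{(s-t)A}h(\cdot,NDv^n(s))\,ds .
\]
The Gaussian semigroup satisfies $|De^{\tau A}\phi|_\infty\le c\tau^{-1/2}|\phi|_\infty$. Put $|w|_\lambda=\sup_{t,x}e^{-\lambda(T-t)}|w(t,x)|$, and let one derivative fall on the semigroup. Since $D_ph$ is bounded, for large $\lambda$ we get
\[
|Dv^{n+1}-Dv^n|_\lambda\le\tfrac12|Dv^n-Dv^{n-1}|_\lambda,\qquad|D^{k+1}v^{n+1}|_\lambda\le c_k+\tfrac12|D^{k+1}v^n|_\lambda\quad(k\ge1),
\]
where $c_k$ depends on $v^n$ only through bounds for $D^2v^n,\dots,D^kv^n$. So the symmetric functions $v^n$ and their gradients converge uniformly. By induction on $k$, each $D^kv^n$ is bounded uniformly in $n$. The limit inherits these bounds and satisfies Duhamel's formula. It therefore solves \eqref{reg}, which gives smoothness in $t$.
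\end{proof}

\subsection{Estimates uniform in $N$}
\begin{proposition}\label{key}
The solution $v$ satisfies $0\le ND^2v\le CI_{dN}$, with $C$ as in Theorem \ref{thmN}, and $\|D^kv\|_*\le C_k$ for $1\le k\le6$. The constants do not depend on $\varepsilon$.
\end{proposition}
\begin{proof}
Let $\zeta_i=(x_i,ND_iv)$. All derivatives of $h$ are evaluated at $\zeta$. Put $L=\partial_t+A+ND_ph\cdot D$, and let $X$ be the corresponding diffusion started at $(t,x)$. Its drift is bounded and Lipschitz. If $S$ is a constant multiple of $D^kv$ with $k\ge1$, then $S$, $DS$ and $LS$ are bounded, and It\^o's formula gives
\[
S(t,x)=\E\Big[S(T,X_T)-\int_t^TLS(s,X_s)ds\Big].
\]
By Gr\"onwall's lemma, for any seminorm $q$,
\begin{equation}\label{gron}
q(S(T,\cdot))\le\Lambda\ \text{ and }\ q(LS)\le\Lambda(1+q(S))\ \text{ everywhere}\quad\Longrightarrow\quad q(S)\le(1+\Lambda)e^{\Lambda T}.
\end{equation}
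In each use of \eqref{gron}, the terminal bound comes from Lemma \ref{data}.

\smallskip\noindent\emph{Step 1: the gradient.} Differentiating \eqref{reg} gives $LDv=-D_xh$. Hence $\|Dv\|_*\le C_1$.

\smallskip\noindent\emph{Step 2: the eigenvalues of the Hessian.} In Steps 2 and 3, $|\cdot|$ is the operator norm, and $C$ has the dependence stated in Theorem \ref{thmN}. The matrix $P=ND^2v$ solves
\begin{equation}\label{ric}
LP+Q+KP+PK^\top+PRP=0,\qquad Q=ND^2_{xx}h\ge0,\quad K=ND^2_{xp}h,\quad R=ND^2_{pp}h\le0,
\end{equation}
and $P(T,\cdot)\ge0$. By Lemma \ref{data}, the $d\times d$ blocks of each $S\in\{Q,K,K^\top,R,P(T,\cdot)\}$ satisfy
\begin{equation}\label{blocks}
|S_{ii}|\le C,\qquad|S_{ij}|\le C/N\quad(i\ne j).
\end{equation}
In particular $|S|\le C$. For $\theta\in\{0,1\}$, solve $\dot E_s=E_s(K+\frac\theta2PR)(s,X_s)$ with $E_t=I_{dN}$. The process $E$ is bounded by Lemma \ref{exist}. It\^o's formula for $EPE^\top$ gives
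\[
P(t,x)=\E\Big[E_TP(T,X_T)E_T^\top+\int_t^TE_s\big(Q+(1-\theta)PRP\big)(s,X_s)E_s^\top ds\Big].
\]
The choice $\theta=1$ shows that $P\ge0$. For $\theta=0$ we have $|E_s|\le e^{CT}$ and $PRP\le0$, so $P\le CI_{dN}$.

\smallskip\noindent\emph{Step 3: the off-diagonal blocks.} Let $\Pi_i$ be the orthogonal projection of $(\R^d)^N$ onto its $i$-th factor, and define
\[
\dd_iS=\sqrt N\,(\Pi_iS-S\Pi_i).
\]
The map $\dd_i$ commutes with $L$ and obeys the Leibniz rule $\dd_i(SS')=(\dd_iS)S'+S(\dd_iS')$. The only nonzero blocks of $\dd_iS$ are $\sqrt NS_{ia}$ and $-\sqrt NS_{ai}$ with $a\ne i$. For $i\ne j$,
\begin{equation}\label{dd}
\dd_i\dd_jS=-N(\Pi_iS\Pi_j+\Pi_jS\Pi_i).
\end{equation}
Thus \eqref{blocks} implies $|\dd_iS|+|\dd_i\dd_jS|\le C$.

Apply $\dd_i$ to \eqref{ric}. Since $|P|\le C$, the Leibniz rule gives $|\dd_iLP|\le C(1+|\dd_iP|)$. By \eqref{gron}, $|\dd_iP|\le C$ for every $i$. Now apply $\dd_i\dd_j$ to \eqref{ric}, with $i\ne j$. Since $P$, $\dd_iP$ and $\dd_jP$ are bounded by $C$, we get $|\dd_i\dd_jLP|\le C(1+|\dd_i\dd_jP|)$. By \eqref{gron} again, $|\dd_i\dd_jP|\le C$. In view of \eqref{dd}, this means $|P_{ij}|\le C/N$. Together with Step 2, it gives $\|D^2v\|_*\le C$.

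\smallskip\noindent\emph{Step 4: higher orders.} Let $3\le k\le6$, and assume the estimate for lower orders. By the chain rule, $D_I[h(\zeta)]$ is a sum over the partitions of the $k$ positions of $I$ into subtuples $I_1,\dots,I_l$. The term with $l=1$ is the transport term of $L$. Therefore
\[
-LD_Iv=\sum_{\{I_1,\dots,I_l\},\ l\ge2}\ \sum_{a_1,\dots,a_l}D_{a_1}\cdots D_{a_l}h\,\big[D_{I_1}\zeta_{a_1},\dots,D_{I_l}\zeta_{a_l}\big].
\]
Each inner sum arises from $D^lh$ by $l$ contractions $*$ with arrays of the form $(N^{-1}D_J\zeta_a)_{aJ}$. If $J$ has length $j$, such an array has norm at most $\sqrt d+\|D^{j+1}v\|_*$. This is at most $C_{k-1}$ unless $j=k-1$. Since $k\ge3$, a partition has at most one subtuple of length $k-1$. Lemmas \ref{count} and \ref{data} therefore give $\|LD^kv\|_*\le C_k(1+\|D^kv\|_*)$, and \eqref{gron} completes the induction.
\end{proof}

We shall use the weak maximum principle in the following form. Let $w$ have polynomial growth, be continuous for $t\le T$, and be $C^{1,2}$ for $t<T$. Then, for any constants $\Lambda,\delta\ge0$,
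\begin{equation}\label{max}
|\partial_tw+A_Nw|\le\Lambda|Dw|+\delta\quad\Longrightarrow\quad|w|\le\sup|w(T,\cdot)|+T\delta .
\end{equation}
Indeed, choose $n$ and then $\lambda$ so large that $\psi=e^{\lambda(T-t)}(1+|x|^2)^n$ grows faster than $w$ and satisfies $\partial_t\psi+A_N\psi+\Lambda|D\psi|<0$. For $\eta>0$, the function $\pm w-\delta(T-t)-\eta\psi$ can attain its maximum only at $t=T$. Now let $\eta\to0$.

\begin{proof}[Proof of Theorem \ref{thmN}]
Fix $N$. By Proposition \ref{key} and \eqref{reg}, the functions $v$ are locally bounded and locally Lipschitz in $(t,x)$, uniformly in $\varepsilon$. So they converge locally uniformly along a sequence $\varepsilon\to0$. By interpolation, so do their spatial derivatives up to order five, and by \eqref{reg} so does $\partial_tv$. The limit solves \eqref{HJBN} and inherits the estimates. Since $\cH$ is Lipschitz, \eqref{max} with $\delta=0$ gives uniqueness.
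\end{proof}

\section{The global well-posedness of the HJB equation}\label{s4}
\subsection{Passing to the limit}
\begin{lemma}\label{closed}
Let $F_n\in\cC^k_b$ converge pointwise to $F$. Suppose that their derivatives of orders $1,\dots,k$ are bounded and Lipschitz uniformly in $n$, as is the case when $\sup_n\|F_n\|_{k+1}<\infty$. Then $F\in\cC^k_b$. These derivatives converge pointwise to those of $F$, which have the same bounds and Lipschitz constants.
\end{lemma}
\begin{proof}
The underlying spaces are separable. By a diagonal argument, every subsequence has a further subsequence along which all these derivatives converge pointwise to bounded Lipschitz functions. By dominated convergence we may pass to the limit in \eqref{FTC} and in its Euclidean analogue, written for $F_n$ and for its derivatives of order less than $k$. This identifies the limits as the derivatives of $F$. In particular they do not depend on the subsequence.
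\end{proof}

Consequently, if a family with such uniform bounds is pointwise continuous in a time parameter, then its derivatives up to order $k$ are jointly continuous in that parameter and the other variables.

\begin{proof}[Proof of Theorem \ref{main}(i) and (ii)]
\emph{Step 1: compactness.} For $N\ge6$, let $v_N$ solve \eqref{reg} with $\varepsilon=1/N$. Let $\boldsymbol\xi=(\xi_1,\dots,\xi_N)$ have law $\mu^{\otimes N}$, and put $\hat V_N(t,\mu)=\E\,v_N(t,\boldsymbol\xi)$. By \eqref{intrule} and symmetry,
\begin{equation}\label{poly}
\partial_\mu^j\hat V_N(t,\mu,y_1,\dots,y_j)=\frac{N!}{(N-j)!}\,\E\big[D_1\cdots D_jv_N(t,y_1,\dots,y_j,\xi_{j+1},\dots,\xi_N)\big].
\end{equation}
Differentiation in $y_1,\dots,y_j$ only repeats indices. Hence Proposition \ref{key} gives $\|\hat V_N(t,\cdot)\|_k\le C_k$ for $k\le6$.

The cases $j=1,2$ of \eqref{poly} give the exact identity $\E\,A_Nv_N(t,\boldsymbol\xi)=\cA\hat V_N(t,\mu)$. Also $|\varepsilon\Delta v_N|\le C_2/N$. Averaging \eqref{reg}, we find
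\begin{equation}\label{avg}
\big|\partial_t\hat V_N+\cA\hat V_N+\E\,h\big(\boldsymbol\xi,NDv_N(t,\boldsymbol\xi)\big)\big|\le C_2/N,\qquad\hat V_N(T,\mu)=\E\,g(\boldsymbol\xi).
\end{equation}
Thus $\hat V_N$ and $\partial_t\hat V_N$ are $O(1+\int|x|\,d\mu)$, uniformly in $N$. Along a subsequence, $\hat V_N$ converges pointwise to a continuous function $V$. By Lemma \ref{closed}, the derivatives of orders up to five converge as well, those of $V$ are jointly continuous, and $\|V(t,\cdot)\|_k\le C_k$ for $k\le5$.

\smallskip\noindent\emph{Step 2: the nonlinear term.} Fix $(t,\mu)$. Put $u=\partial_\mu V(t,\mu,\cdot)$, $\rho=(Id,u)\sharp\mu$ and $p_i=ND_iv_N(t,\boldsymbol\xi)$. By \eqref{poly}, $\E[p_1|\xi_1]=\partial_\mu\hat V_N(t,\mu,\xi_1)$, which converges boundedly to $u(\xi_1)$.

The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that a square integrable function $\phi$ of independent variables has variance at most $\frac12\sum_j\E|\phi-\phi^{(j)}|^2$, where $\phi^{(j)}$ is obtained by resampling the $j$-th variable. Since $p_1$ is $C_2/N$-Lipschitz in each $\xi_j$ with $j\ne1$,
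\[
\E\big|p_1-\E[p_1|\xi_1]\big|^2\le\frac{C_2}N\int|x|^2\mu(dx).
\]
Hence $\E|p_1-u(\xi_1)|\to0$. Let $\rho_N$ be the empirical measure of the pairs $(\xi_i,u(\xi_i))$, which are independent with law $\rho$. The law of large numbers gives $\E\,\mathcal W_1(\rho_N,\rho)\to0$. By symmetry,
\[
\E|h(\boldsymbol\xi,p)-\cH(\rho)|\le C_1\big(N^{-1}+\E|p_1-u(\xi_1)|+\E\,\mathcal W_1(\rho_N,\rho)\big)\longrightarrow0 .
\]
In the same way $\E\,g(\boldsymbol\xi)\to U(\mu)$. Integrating \eqref{avg} in time and using dominated convergence, we obtain
\begin{equation}\label{int}
V(t,\mu)=U(\mu)+\int_t^T\Big(\cA V(s,\mu)+\cH\big((Id,\partial_\mu V(s,\mu,\cdot))\sharp\mu\big)\Big)ds .
\end{equation}
The integrand is continuous, so $V$ is a classical solution. By \eqref{intrule} and the chain rule (Lemma \ref{chain} below), the integrand belongs to $\cC^3_b$. Hence so does $\partial_tV(t,\cdot)$.

\smallskip\noindent\emph{Step 3: uniqueness and (ii).} Let $\bar V$ be any classical solution. Then $\bar V(t,\mu_x)$ satisfies \eqref{HJBN} up to the error
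\[
\frac1{2N^2}\sum_i\tr\big(\Sigma\,\partial^2_\mu\bar V(t,\mu_x,x_i,x_i)\big).
\]
By \eqref{max}, $|\bar V(t,\mu_x)-V_N(t,x)|\le T|\Sigma|\,|\partial_\mu^2\bar V|_\infty/N$. Every $\mu$ is a limit of $N$-point empirical measures as $N\to\infty$, so $\bar V=V$. This also proves the first estimate in (ii).

For the other two, apply \eqref{max} to $V_N$ with $\delta=\sup|\cH|$, and to $V_N-V_N'$ with $\delta=C_2|\Sigma-\Sigma'|$. The second choice is allowed because $\sum_i|D_iD_iV'_N|\le C_2$. Then let $N\to\infty$.
\end{proof}

We state the chain rule in a form that will also serve in Section \ref{s5}. For a random function $\Phi$, the symbol $\|\Phi\|_k$ includes the supremum over all realizations.

\begin{lemma}\label{chain}
Let $k\ge1$ and $F,\Psi\in\cC^k_b$. Let $\Phi(\mu,y)$ be a random function in $\cC^k_b$ with $\|\Phi\|_k<\infty$ and $\Phi(\delta_0,0)\in L^2$. Let $\nu(\mu)$ be the law of $\Phi(\mu,\xi)$, where $\xi\sim\mu$ is independent of $\Phi$. Then $F^*(\mu,z)=F(\nu(\mu),\Psi(\mu,z))$ is in $\cC^k_b$, and
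\[
\|F^*\|_k\le c\,(1+\|\Phi\|_k+\|\Psi\|_k),
\]
where $c$ depends only on $k$, the dimensions, $\|F\|_k$, $\|\Phi\|_{k-1}$ and $\|\Psi\|_{k-1}$.
\end{lemma}
\begin{proof}
The curve $\theta\mapsto\Phi(\Law(\xi+\theta\eta),\xi+\theta\eta)$ is $C^1$ in $L^2$ by dominated convergence. Suppressing the arguments $(\nu(\mu),\Psi(\mu,z))$ of $F$, we obtain $D_zF^*=DF\,D_z\Psi$ and
\[
\partial_\mu F^*(\mu,z,y)=DF\,\partial_\mu\Psi(\mu,z,y)+\E\big[\partial_\nu F(\Phi(\mu,y))D_y\Phi(\mu,y)\big]+\int\E\big[\partial_\nu F(\Phi(\mu,y'))\partial_\mu\Phi(\mu,y',y)\big]\mu(dy').
\]
Iterate these formulas, using the product rule and \eqref{intrule}. Each derivative of $F^*$ of order $j\le k$ is then a finite sum of integrals of products. Each product consists of one derivative of $F$ of order between $1$ and $j$, and of derivatives of $\Phi$ and $\Psi$ whose positive orders add up to $j$. These expressions are bounded and continuous. A derivative of $\Phi$ or $\Psi$ of order $k$ can occur only as the sole factor of its kind, which gives the estimate.
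\end{proof}

\subsection{The decoupling field}
We use It\^o's formula for conditional laws \cite[Vol.~II, Theorem 4.17]{CD} in the following special case. Let $dX=\beta\,ds+dB$ and $dX'=\beta'ds+dB$, with bounded progressively measurable drifts and square integrable initial values. Let $\mu_s=\Law^0(X_s)$ and $\varphi\in\cC^{1,2}_b$. Then, up to the differential of a martingale,
\begin{equation}\label{ito}
d\varphi(s,X'_s,\mu_s)=\Big(\partial_t\varphi+\cB\varphi+D_x\varphi\cdot\beta'_s+\tilde\E\big[\partial_\mu\varphi(s,X_s',\mu_s,\tilde X_s)\cdot\tilde\beta_s\big]\Big)ds .
\end{equation}
Here $\tilde\E$ integrates a copy $(\tilde X,\tilde\beta)$ of $(X,\beta)$ that is conditionally independent given $W^0$.

Define
\begin{equation}\label{defs}
\begin{gathered}
u(t,x,\mu)=\partial_\mu V(t,\mu,x),\qquad\rho=(Id,u(t,\cdot,\mu))\sharp\mu,\qquad b(t,x,\mu)=\cH_p(\rho,x,u(t,x,\mu)),\\
\cL\varphi=\partial_t\varphi+\cB\varphi+\int\partial_\mu\varphi(t,x,\mu,y)\cdot b(t,y,\mu)\mu(dy).
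\end{gathered}
\end{equation}
The drift $b$ is bounded and continuous. By Lemma \ref{chain}, $\|b(t,\cdot)\|_k\le C_{k+1}$ for $k\le4$.

By \eqref{poly}, $\partial^j_\mu V$ is a gradient in each $y_i$, and it is invariant when the $y_i$ are permuted together with their slots. With these symmetries, \eqref{intrule} gives $\partial_\mu(\cA V)=\cB u$, and the formula in the proof of Lemma \ref{chain} gives
\[
\partial_\mu[\cH(\rho)](x)=\cH_x(\rho,x,u)+D_xu\,b+\int\partial_\mu u(t,x,\mu,y)\,b(t,y,\mu)\mu(dy).
\]
Applying $\partial_\mu$ to \eqref{int}, we conclude that $u\in\cC^{1,2}_b$ and that, componentwise,
\begin{equation}\label{equ}
\cL u+D_xu\,b+\cH_x(\rho,x,u)=0,\qquad u(T,x,\mu)=\partial_\mu U(\mu,x).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Let $dX=\beta\,ds+dB$ with $X_t=\xi$ and $\beta$ bounded. Put $\bar Y_s=u(s,X_s,\mu_s)$, $\bar\rho_s=\Law^0(X_s,\bar Y_s)$ and $\bar\beta_s=b(s,X_s,\mu_s)=\cH_p(\bar\rho_s,X_s,\bar Y_s)$. By \eqref{ito} and \eqref{equ},
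\begin{equation}\label{Ybar}
d\bar Y_s=\big(-\cH_x(\bar\rho_s,X_s,\bar Y_s)+e_s\big)ds+d\bar M_s,\qquad\E|e_s|\le C_2\E|\beta_s-\bar\beta_s|,
\end{equation}
where $\bar M$ is a martingale. The conditional McKean--Vlasov equation
\begin{equation}\label{MV}
dX_s=b(s,X_s,\Law^0(X_s))ds+dB_s,\qquad X_t=\xi,
\end{equation}
has a bounded Lipschitz drift, so Picard iteration gives a unique solution. For this solution $e=0$, and $(X,\bar Y)$ solves \eqref{FBSDE}.

Conversely, let $(X,Y)$ solve \eqref{FBSDE}, and take $\beta_s=\cH_p(\rho_s,X_s,Y_s)$. Then $Y_T=\bar Y_T$. Since $\cH_x$ and $\cH_p$ are Lipschitz, with respect to $\mathcal W_1$ in the measure, \eqref{Ybar} gives
\[
\E|Y_s-\bar Y_s|\le C_2\int_s^T\E|Y_r-\bar Y_r|\,dr .
\]
Hence $Y=\bar Y$, and $X$ solves \eqref{MV}.

Finally, by \eqref{ito} and \eqref{HJB}, the drift of $V(s,\mu_s)$ is $-\cH(\rho_s)+\E[Y_s\cdot\beta_s|\mathcal F^0_s]$. Integrating and conditioning on $\mathcal F_s^0$ gives \eqref{value}.
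\end{proof}

\section{The global well-posedness of the master equation}\label{s5}
Keep the notation \eqref{defs}, and set $f(t,x,\mu)=\bH(\breve\rho,x,u(t,x,\mu))$. Since $\breve\rho=(Id,b(t,\cdot,\mu))\sharp\mu$, Lemma \ref{chain} bounds $\|f(t,\cdot)\|_m$ in terms of $C_{m+1}$ and $\|\bH\|_m$. By Assumption \ref{B},
\begin{equation}\label{Df}
D_xf=\cH_x(\rho,x,u)+D_xu\,b .
\end{equation}
So \eqref{equ} reads $\cL u+D_xf=0$. We shall solve the linear equation $\cL\cV+f=0$ and check that $D_x\cV=u$.

\begin{proof}[Proof of Theorem \ref{thmME}]
\emph{Step 1: the flow of \eqref{MV} is smooth.} Freeze the path of $W^0$, so that laws are taken over $W$ and $\xi\sim\mu$. Consider the Picard iterates $X^0_s(\mu,y)=y+B_s-B_t$ and
\[
X^{n+1}_s(\mu,y)=y+B_s-B_t+\int_t^sb\big(r,X_r^n(\mu,y),\Law(X^n_r(\mu,\xi))\big)dr .
\]
They are continuous in $(t,s,\mu,y)$. Since $b$ is bounded and Lipschitz, they converge uniformly to a limit $X_{t,s}(\mu,y)$, and $X_{t,s}(\mu,\xi)$ solves \eqref{MV}.

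Let $k\le4$, and suppose that $\|X^n_s\|_{k-1}$ is bounded uniformly in $n,t,s$, which is vacuous for $k=1$. Apply Lemma \ref{chain} with $\Phi=X^n_r$ and with $\Psi$ a realization of $X^n_r$. It gives
\[
\|X^{n+1}_s\|_k\le C_{k+1}\Big(1+\int_t^s\|X^n_r\|_k\,dr\Big).
\]
By induction on $n$, and then on $k$, we get $\|X^n_s\|_k\le C_{k+1}$ for $k\le4$. By Lemma \ref{closed}, $\|X_{t,s}\|_k\le C_{k+1}$ for $k\le3$, and these derivatives are continuous in $(t,s)$ and the other variables. The bounds do not depend on the path of $W^0$.

\smallskip\noindent\emph{Step 2: existence.} Let $\mu^{t,\mu}_s=\Law^0(X_{t,s}(\mu,\xi))$ and $\Theta_s=(x+B_s-B_t,\mu_s^{t,\mu})$. Define
\begin{equation}\label{FK}
\cV(t,x,\mu)=\E\Big[G(\Theta_T)+\int_t^Tf(s,\Theta_s)ds\Big].
\end{equation}
By Step 1 and Lemma \ref{chain}, $\cV(t,\cdot)\in\cC^m_b$ with the stated bound. The formulas in the proof of that lemma and dominated convergence show that $\cV$ and its derivatives are jointly continuous, including in $t$.

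By \eqref{ito} and $\cL u+D_xf=0$,
\[
u(t,x,\mu)=\E\Big[D_xG(\Theta_T)+\int_t^TD_xf(s,\Theta_s)ds\Big]=D_x\cV(t,x,\mu).
\]
Uniqueness for \eqref{MV} and the independence of Brownian increments make $\Theta$ a Markov process. Hence
\[
\cV(t,x,\mu)=\E\Big[\cV(t+\tau,\Theta_{t+\tau})+\int_t^{t+\tau}f(s,\Theta_s)ds\Big].
\]
Apply \eqref{ito} to the time independent function $\cV(t+\tau,\cdot)$, divide by $\tau$, and let $\tau\downarrow0$. This gives $\cL\cV+f=0$, with $\partial_t$ read as a right derivative. That right derivative is continuous, so $\cV\in\cC^{1,2}_b$. Since $D_x\cV=u$ and $b=D_p\bH(\breve\rho,x,u)$, the equation $\cL\cV+f=0$ is \eqref{ME}.

\smallskip\noindent\emph{Step 3: uniqueness.} Let $\cV'$ be a classical solution. Define $\rho',b',\cL',f'$ as above, with $u'=D_x\cV'$ in place of $u$. Then $\cL'\cV'+f'=0$, identity \eqref{Df} holds for these objects, and $b'$ is bounded and Lipschitz. Let $X$ solve \eqref{MV} with drift $b'$, and put $\mu_s=\Law^0(X_s)$ and $Y_s=u'(s,X_s,\mu_s)$.

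For $e\in\R^d$ consider the difference quotient $\nabla_\tau\varphi=\tau^{-1}(\varphi(t,x+\tau e,\mu)-\varphi(t,x,\mu))$. It commutes with $\cL'$. By \eqref{ito}, the drift of $\nabla_\tau\cV'(s,X_s,\mu_s)$ is $-\nabla_\tau f'+\nabla_\tau u'\cdot b'$. By \eqref{Df}, this converges boundedly to $-e\cdot\cH_x(\Law^0(X_s,Y_s),X_s,Y_s)$ as $\tau\to0$. Also $\nabla_\tau\cV'(s,X_s,\mu_s)\to e\cdot Y_s$ boundedly. A bounded limit of martingales is a martingale, so $(X,Y)$ solves \eqref{FBSDE}.

Theorem \ref{main}(iii) now gives $u'(t,\xi,\mu)=u(t,\xi,\mu)$ almost surely, for $\xi\sim\mu$. By continuity, $u'=u$ when $\mu$ has full support, and then for all $\mu$. Thus $\cL\cV'+f=0$, and \eqref{ito} shows that $\cV'$ is given by \eqref{FK}.
\end{proof}

\end{document}
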